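# The Worst-Case Gap of the Semidefinite Relaxation for Second Order $\mathcal H_2$ Model Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Jaimoukha introduced a semidefinite relaxation (SDR) that bounds the energy of a linear system that a second order model can capture. It was exact on their examples. We determine how far from exact it can be. Over minimal realizations of order at most $n$, the worst ratio between the relaxed and the true optimum is of order exactly $\sqrt n$. The upper bound comes from a sharp dimension-free inequality: if the best model captures a fraction $\theta$ of the energy, the SDR reports at most a constant times $\sqrt\theta$. The lower bound is attained by an explicit family of lightly damped systems. We also show that the gap depends on the realization. Adding at most $n-1$ explicit uncontrollable modes leaves the transfer function unchanged and reduces the worst ratio to $O(\log^3 n)$.

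## I. INTRODUCTION

A reduced model is more useful when it comes with a bound on how much better any other model of its order could be. We study such bounds for a nonzero stable single-input single-output system

$$
\dot x=Ax+Bu,\qquad y=Cx,\qquad G(s)=C(sI-A)^{-1}B,
$$

where $A\in\mathbb R^{n\times n}$ is Hurwitz and $(A,C)$ is observable. The energy captured by the best real stable strictly proper model of order at most two is

$$
f_*=\|G\|^2-\inf_{\dim \hat G\le 2}\|G-\hat G\|^2 ,
$$

where $\|\cdot\|$ is the $\mathcal H_2$ norm.

The iterative rational Krylov algorithm [2] looks for stationary points of this problem. Algebraic methods enumerate all of them, and their generic number was recently determined in [3]. Relaxations based on linear matrix inequalities (LMIs) appear in [4], [5]. The closest work is that of Zhu and Jaimoukha [1], who obtain an upper bound $\gamma_*^2\ge f_*$ from an LMI of size $2n+1$. They prove that its first order analogue is exact, and they observe exactness numerically at order two. We know of no published estimate of how large $\gamma_*^2/f_*$ can be, or of how it depends on the realization.

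This paper answers both questions.

1. Every observable realization satisfies $\gamma_*^2\lesssim\|G\|\sqrt{f_*}\lesssim\sqrt n\,f_*$ (Theorem 1).
2. Every system of order $n\ge2$ has an explicit realization of dimension at most $2n-1$ with $\gamma_*^2\lesssim f_*\log^3n$ (Theorem 2).
3. There are minimal realizations with $f_*\asymp1$, $\gamma_*^2\asymp\sqrt n$ and $\|G\|^2\asymp n$, so both inequalities in item 1 are sharp (Theorem 3).

Section II recalls the SDR and collects the analytic tools. Section III proves the general bounds, Section IV gives the extremal example, and Section V concludes. Three lemmas are proved in the appendix.

*Notation.* $X\lesssim Y$ means $X\le cY$ for an absolute constant $c$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. The unit disc and circle are $\mathbb D$ and $\mathbb T$. The projection of $L^2(\mathbb T)$ onto the Hardy space $H^2$ is $P_+$, and $P_-=I-P_+$. For vectors, $|\cdot|$ is the Euclidean norm and $b\cdot\bar\varphi=\sum_jb_j\bar\varphi_j$. On $\mathbb D$, $dm$ is area measure divided by $\pi$, and

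$$
\delta(z)=1-|z|^2,\qquad d\mu=\log|z|^{-2}\,dm,\qquad d\nu=\delta^{-2}dm .
$$

A function is called *regular* if it is rational with no poles in $\overline{\mathbb D}$.

## II. PRELIMINARIES

For $p_1,p_2>0$, let $q_p(s)=s^2+p_1s+p_2$ and $\mathcal A_p=q_p(-A)$. The functions $\sqrt{2p_1p_2}/q_p$ and $\sqrt{2p_1}\,s/q_p$ are an orthonormal basis of the models with denominator $q_p$. The projection of $G$ onto their span has squared norm

$$
f(p)=2p_1p_2(C\mathcal A_p^{-1}B)^2+2p_1(C\mathcal A_p^{-1}AB)^2 ,
$$

and $f_*=\sup_pf(p)$.

**Definition 1** ([1, Proposition 2]). Let $\mathcal V$ be the space of tuples $v=(c,x_0,x_1,x_2)$, with $c\in\mathbb R$ and $x_j\in\mathbb R^{1\times n}$, such that

$$
x_0A^2-x_1A+x_2=cC .
$$

The SDR value $\gamma_*^2$ is the infimum of the numbers $\gamma^2$ for which there are real matrices $R_1,R_2,R_3$, with $R_j+R_j^T\succeq0$, making the form

$$
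\begin{aligned}
\ell(v)={}&\gamma^2c^2-2(x_1B)(x_2B)-2(x_1AB)(x_0AB)\\
&-2x_1R_1x_0^T-2x_2R_2x_0^T-2x_1R_3x_2^T
\end{aligned}
$$

nonnegative on $\mathcal V$.

**Remark 1.** The form $\ell$ is the matrix $L$ of [1, Proposition 2] evaluated on the row vector $[c,\,-x_1A^2,\,-x_2A^2]$. The matrices $R_1,R_2,R_3$ are the images of the multipliers $S_1,S_2,G_{12}$ used there under $X\mapsto A^2X(A^2)^T$. The value $\gamma_*^2$ is invariant under changes of state coordinates.

Put $\xi_p=C\mathcal A_p^{-1}$. Then $v_p=(1,\xi_p,p_1\xi_p,p_2\xi_p)$ lies in $\mathcal V$, and

$$
0\le\ell(v_p)\le\gamma^2-f(p). \tag{1}
$$

Hence $f_*\le\gamma_*^2$.

Let $\Theta(s)=\det(sI+A)/\det(sI-A)$. By observability, the functions $C(sI-A)^{-1}x$, $x\in\mathbb C^n$, fill the model space $\mathcal K_\Theta=\mathcal H_2\ominus\Theta\mathcal H_2$. We pass to the disc by $z=(1-s)/(1+s)$ and the unitary map

$$
G\mapsto g,\qquad g(z)=\frac{\sqrt2}{1+z}\,G\Big(\frac{1-z}{1+z}\Big).
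$$

We keep the names $\Theta$ and $\mathcal K_\Theta$ in the new variable, and set

$$
\alpha=1-|\Theta|^2,\qquad M=\sup_{\mathbb D}\delta|g|^2=\sup_{\operatorname{Re}s>0}2\operatorname{Re}s\,|G(s)|^2 .
$$

**Lemma 1.** For $\sigma>0$ and $\omega\in\mathbb R$, we have $2\sigma|G(\sigma+i\omega)|^2\le f(2\sigma,\sigma^2+\omega^2)$. Moreover, $M\le f_*\le13M$.

*Proof.* The normalized reproducing kernel at $\sigma+i\omega$ lies in the complex span of the models with the stated denominator. This gives the first claim and $M\le f_*$.

Disc automorphisms act unitarily on $H^2$ and preserve $M$. To bound $f(p)$, we may therefore assume that the two interpolation points are $0$ and $w$. Then

$$
f(p)=|g(0)|^2+\delta(w)|g_1(w)|^2,\qquad g_1(z)=\frac{g(z)-g(0)}z .
$$

If $|w|\ge4/5$, the second term is at most $(5/2)^2M$. Otherwise, the maximum principle on $|z|\le4/5$ bounds it by $(10/3)^2M$. ∎

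We use Green's formula in the form $\int\partial\bar\partial U\,d\mu=\frac1{2\pi}\int_0^{2\pi}U(e^{it})\,dt-U(0)$. It gives the Littlewood–Paley identity

$$
\langle g,\psi\rangle=g(0)\overline{\psi(0)}+\int g'\,\overline{\psi'}\,d\mu . \tag{2}
$$

Cauchy's estimate gives $\delta^3|g'|^2\lesssim M$. Since $\log|z|^{-2}\le2\delta$ for $|z|\ge1/2$, every measurable $E\subset\mathbb D$ satisfies

$$
\int_E|g'|^2d\mu\lesssim M\,(1+\nu(E)). \tag{3}
$$

In the next two lemmas, $b$ is a regular vector function with $|b|=1$ on $\mathbb T$, and $\beta=1-|b|^2$.

**Lemma 2.** If $\varphi$ is a regular vector function and $\psi=P_+(b\cdot\bar\varphi)$, then for every $\eta>0$,

$$
\int_{\{\beta\le\eta\}}|\psi'|^2d\mu\le32\,\eta\,\|\varphi\|^2 .
$$

Since $g\in\mathcal K_\Theta$, we have $g=\Theta\bar\varphi$ on $\mathbb T$ with $\varphi$ regular. Lemma 2 thus includes

$$
\int_{\{\alpha\le\varepsilon\}}|g'|^2d\mu\le32\,\varepsilon\,\|g\|^2 . \tag{4}
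$$

Estimates of this kind go back to Cohn [6], whose inequality gives (4) with some positive power of $\varepsilon$. We need the first power, and also vector-valued $b$.

**Lemma 3.** For all $\varepsilon,\eta>0$,

$$
\nu\{\alpha>\varepsilon,\ \beta>\eta\}\le\frac4{\varepsilon\eta}\int\alpha|b'|^2dm .
$$

## III. BOUNDS ON THE RELAXATION GAP

### A. Upper bound

A second order denominator corresponds to a scalar all-pass function of degree two. We show that a strictly feasible point of the dual SDR gives a vector all-pass function. Its degree may be large, but a weighted version of its degree is at most two.

Call a regular vector function $b$ *admissible* if $|b|=1$ on $\mathbb T$ and

$$
\int\alpha|b'|^2dm\le2 . \tag{5}
$$

**Lemma 4.** $\gamma_*^2\le\sup\{\|P_-(\bar bg)\|^2: b\text{ admissible}\}$.

*Proof.* Choose coordinates in which the observability Gramian is $I$, so that $A+A^T=-C^TC$.

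*Step 1: duality.* The dual SDR is a maximization over positive semidefinite moment matrices on $\mathcal V$. In factored form, its variables are a real unit vector $u$ and real matrices $X_0,X_1,X_2$ with

$$
X_0A^2-X_1A+X_2=uC, \tag{6}
$$

such that every $M_{jk}=X_j^TX_k$ is symmetric and positive semidefinite. The objective is $B^TKB$, where

$$
K=2(M_{12}+A^TM_{01}A).
$$

This problem is strictly feasible. Indeed, suppose $c_0+p_1\xi_pw_1+p_2\xi_pw_2$ vanishes identically in $p$. Setting $p=0$ gives $c_0=0$. Setting $p_2=0$ gives $w_1=0$ by observability. Dividing by $p_2$ and setting $p_2=0$ then gives $w_2=0$. So the average of $v_p\otimes v_p$ over $p\in[1,2]^2$ is positive definite, as are all its blocks $M_{jk}$.

By Slater's theorem and the density of strictly feasible points, $\gamma_*^2$ is the supremum of $B^TKB$ over such points. Fix one. Then $K\succ0$ and $X_1$ is injective.

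*Step 2: a trace bound.* With the Frobenius inner product, every matrix $Y$ satisfies

$$
0\le|u+YC^T|^2=1+2\langle uC-YA,Y\rangle .
$$

Apply this to $Y=X_0A$ and to $Y=X_0A-X_1$, use (6), and add. The result is $\operatorname{tr}K\le2+4\operatorname{tr}(M_{20}A)$. Symmetry of $M_{20}$ gives $2\operatorname{tr}(M_{20}A)=-CM_{20}C^T\le0$. Hence $\operatorname{tr}K\le2$.

*Step 3: an all-pass function.* We use the usual state-space construction from Nevanlinna–Pick theory. Let $H=2X_1A$. Expanding by (6) and using the symmetry of the $M_{jk}$ gives

$$
A^TK+KA=C^Tu^TH+H^TuC+H^TH .
$$

Put $B_b=K^{-1}H^Tu$ and $A_b=A-B_bC$. Then $A_b^TK+KA_b=H^TH\succ0$, so the spectrum of $A_b$ lies in the open right half-plane. This Lyapunov equation and $KB_b=H^Tu$ show that

$$
\Phi(s)=u+H(sI-A_b)^{-1}B_b
$$

has norm one on the imaginary axis. The resolvent identity gives

$$
\Phi(s)C(sI-A)^{-1}=(uC+H)(sI-A)^{-1}-H(sI-A_b)^{-1}.
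$$

So the antistable part of $\Phi(s)C(sI-A)^{-1}x$ has squared norm $x^TKx$ for real $x$.

Let $b$ be $\Phi(-s)$, written in the variable $z$. Let $e_1,\dots,e_n$ be the orthonormal basis of $\mathcal K_\Theta$ given by the entries of $C(sI-A)^{-1}$. We have shown that

$$
\|P_-(\bar bg)\|^2=B^TKB,\qquad \sum_k\|P_-(\bar be_k)\|^2=\operatorname{tr}K\le2 .
$$

*Step 4: admissibility.* For $\phi$ smooth on $\overline{\mathbb D}$, consider the Hankel operator $\mathsf H_\phi h=P_-(\phi h)$ on $H^2$. Its squared Hilbert–Schmidt norm is $\sum_{k\ge1}k|\hat\phi(-k)|^2$. Stokes' theorem gives $\hat\phi(-k)=\int z^{k-1}\bar\partial\phi\,dm$. By Bessel's inequality,

$$
\|\mathsf H_\phi\|_{HS}^2\le\int|\bar\partial\phi|^2dm,
$$

with equality if $\phi$ is antianalytic. Since $H^2=\mathcal K_\Theta\oplus\Theta H^2$,

$$
2\ge\|\mathsf H_{\bar b}\|_{HS}^2-\|\mathsf H_{\bar b\Theta}\|_{HS}^2\ge\int(1-|\Theta|^2)|b'|^2dm .\qquad∎
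$$

**Theorem 1.** Every stable observable realization of dimension $n$ satisfies

$$
f_*\le\gamma_*^2\lesssim\|G\|\sqrt{f_*},\qquad \|G\|^2\lesssim nf_* . \tag{7}
$$

In particular, $\gamma_*^2\lesssim\sqrt n\,f_*$.

*Proof.* Let $b$ be admissible. We may assume that $b$ is nonconstant, so that $0<\beta\le1$ in $\mathbb D$. Write $P_-(\bar bg)=\bar\varphi$, where $\varphi$ is regular and $\varphi(0)=0$. With $\psi=P_+(b\cdot\bar\varphi)$, we have

$$
\|\varphi\|^2=\langle g,\psi\rangle,\qquad\|\psi\|\le\|\varphi\| .
$$

For $\eta=2^{-j}$, $j\ge0$, let $\Omega_j=\{\eta/2<\beta\le\eta\}$. Split $\Omega_j$ according to whether $\alpha\le\varepsilon$. Use (4) on the first part, and (3), (5) and Lemma 3 on the second:

$$
\int_{\Omega_j}|g'|^2d\mu\lesssim\varepsilon\|g\|^2+M+\frac M{\varepsilon\eta}.
$$

Take $\varepsilon=\sqrt{M/\eta}\,/\|g\|$. Since $M\le\|g\|^2$, the right side is at most $3\eta^{-1/2}\|g\|\sqrt M$. Lemma 2 gives $\int_{\Omega_j}|\psi'|^2d\mu\le32\eta\|\varphi\|^2$. By (2) and the Cauchy–Schwarz inequality on each $\Omega_j$,

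$$
\|\varphi\|^2\lesssim\sqrt M\,\|\varphi\|+\big(\|g\|\sqrt M\big)^{1/2}\|\varphi\|\sum_{j\ge0}2^{-j/4}.
$$

Thus $\|\varphi\|^2\lesssim\|g\|\sqrt M$, and Lemmas 1 and 4 give the first claim.

For the second, apply Lemma 3 with $b=\Theta$. Since $\int|\Theta'|^2dm=n$, we get $\nu\{\alpha>1/64\}\lesssim n$. Now (2), (3) and (4) with $\varepsilon=1/64$ give $\|g\|^2\le\frac12\|g\|^2+O(nM)$. ∎

**Remark 2.** Let $\theta=f_*/\|G\|^2$ and $\theta_{\rm SDR}=\gamma_*^2/\|G\|^2$. The first part of (7) reads $\theta\le\theta_{\rm SDR}\lesssim\sqrt\theta$, with no dependence on $n$. The second part is a Bernstein-type inequality for rational functions in the tradition of [7], and we claim no novelty for it.

### B. Lower bound

The next result says, roughly, that the SDR counts a fixed share of the energy that the impulse response carries in a frequency octave before time $1/|\operatorname{tr}A|$. It does so whether or not a second order model can capture that energy.

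**Proposition 1.** Let $\tau=-\operatorname{tr}A$ and $W_\rho(\omega)=4\rho^2\omega^2/(\omega^2+\rho^2)^2$. For all $\sigma,\rho>0$,

$$
\gamma_*^2\ge\frac{\sigma}{4\pi(\sigma+\tau)}\int_{\mathbb R}W_\rho(\omega)\,|G(\sigma+i\omega)|^2d\omega . \tag{8}
$$

*Proof.* Let $\ell$ be feasible with value $\gamma^2$, and let $\ell(\cdot,\cdot)$ be its symmetric bilinear form. The point $v_\infty=(1,0,0,C)\in\mathcal V$ has $\ell(v_\infty)=\gamma^2$. Since $(c,x_0,x_1)$ are coordinates on $\mathcal V$, there are $w_0,w_1\in\mathbb R^n$ such that

$$
\ell(v_p,v_\infty)=\gamma^2(1-h(p)),\qquad h(p)=\xi_p(w_0+p_1w_1).
$$

The Cauchy–Schwarz inequality for $\ell$, together with (1), gives $f\le\gamma^2(2h-h^2)$. Consequently,

$$
0\le h\le2,\qquad f\le2\gamma^2h . \tag{9}
$$

Restrict to $p=(2\sigma,\sigma^2+\omega^2)$ and regard $h$ as a function of $s=\sigma+i\omega$. Set $x=-A^{-1}w_0$, $w=2w_1-x$ and $F(s)=C(sI-A)^{-1}x$. Then

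$$
h(s)=\operatorname{Re}F(s)+\sigma\,C\big((\sigma I-A)^2+\omega^2I\big)^{-1}w . \tag{10}
$$

Letting $\sigma\to0$ shows that $0\le\operatorname{Re}F\le2$ on the imaginary axis, and hence on the right half-plane. We integrate the two terms of (10) separately.

The reproducing kernel of $\mathcal K_\Theta$ at $t>0$ is $(1-\Theta(t)\Theta(s))/(s+t)$. Multiplying by $t$ and letting $t\to\infty$ gives $\langle J,1-\Theta\rangle=\lim_{t\to\infty}tJ(t)$ for every $J\in\mathcal K_\Theta$. In particular, $\langle F,1-\Theta\rangle=Cx$ and $\|1-\Theta\|^2=2\tau$. On the imaginary axis, $|1-\Theta|^2=(1-\Theta)+(1-\bar\Theta)$, and the last term is orthogonal to $F$. Therefore

$$
Cx=\frac1{2\pi}\int\operatorname{Re}F(i\omega)\,|1-\Theta(i\omega)|^2d\omega\le4\tau .
$$

Since $0\le W_\rho\le1$,

$$
\int W_\rho\operatorname{Re}F(\sigma+i\omega)\,d\omega\le\int\operatorname{Re}F(\sigma+i\omega)\,d\omega=\pi Cx\le4\pi\tau .
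$$

For the second term, use the identity $\int W_\rho(\omega)(\omega^2+a^2)^{-1}d\omega=2\pi\rho(\rho+a)^{-2}$, valid for $\operatorname{Re}a>0$. Applied to the matrix $\sigma I-A$, it shows that the weighted integral of this term is

$$
2\pi\sigma\rho\,C\big((\rho+\sigma)I-A\big)^{-2}w=\frac{2\pi\sigma\rho}{\rho+\sigma}\big(h(\rho+\sigma)-F(\rho+\sigma)\big)\le4\pi\sigma .
$$

Thus $\int W_\rho\,h(\sigma+i\omega)\,d\omega\le4\pi(\sigma+\tau)$. Lemma 1 and (9) give $\sigma|G(s)|^2\le\gamma^2h(s)$, and (8) follows. ∎

### C. Choice of realization

The bound (8) is strongest when the total damping $\tau$ is small. This suggests adding damped modes that the input does not excite. One such mode between each two neighboring resonance frequencies is enough.

**Algorithm 1** (Augmented realization).

*Input:* a minimal realization $(A,B,C)$ of order $n$.

*Step 1.* List the distinct imaginary parts $\omega_1<\dots<\omega_k$ of the eigenvalues of $A$.

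*Step 2.* Form the real Hurwitz polynomial

$$
d(s)=\prod_{j=1}^{k-1}(s+\zeta_j),\qquad\zeta_j=\frac{\omega_{j+1}-\omega_j}2+i\,\frac{\omega_{j+1}+\omega_j}2 .
$$

*Step 3.* Multiply the numerator and denominator of $G$ by $d$. Return the observer canonical form of this uncancelled fraction.

The output is observable and has dimension at most $2n-1$. Let $\tilde\Theta$ be its all-pass function, let $\tilde\alpha=1-|\tilde\Theta|^2\ge\alpha$, and let $\tilde\gamma_*^2$ be its SDR value.

**Lemma 5.** For $n\ge2$, we have $\delta|g|^2\lesssim(M\log^2n)\,\tilde\alpha$ on $\mathbb D$.

**Theorem 2.** For every stable system of order $n\ge2$,

$$
f_*\le\tilde\gamma_*^2\lesssim f_*\log^3n .
$$

*Proof.* Let $b$ be admissible for the augmented realization, and write $P_-(\bar bg)=\bar\varphi$ as before. Put $M'=M\log^2n$. Since $\varphi(0)=0$, (2) gives

$$
\|\varphi\|^2=\langle g\varphi,b\rangle=\int(g\varphi'+g'\varphi)\cdot\overline{b'}\,d\mu .
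$$

By Cauchy's estimates, the disc $|z|\le1/2$ contributes $O(\sqrt M\|\varphi\|)$. By (5) for $\tilde\alpha$, the square of the remaining contribution is at most a constant times

$$
\int|\varphi'|^2\,\frac{\delta^2|g|^2}{\tilde\alpha}\,dm+\int|\varphi|^2\,Q\,dm,\qquad Q=\frac{\delta^2|g'|^2}{\tilde\alpha}. \tag{11}
$$

The first integral is $O(M'\|\varphi\|^2)$ by Lemma 5 and (2).

We bound $Q$ in two ways. By the Schwarz–Pick lemma, $\tilde\alpha$ varies by a bounded factor on the disc of radius $(1-|z|)/2$ about $z$. Lemma 5 and Cauchy's estimate therefore give $Q\lesssim M'/\delta$. Also, $g\perp\Theta H^2$ implies

$$
g'(z)=\Big\langle g,\ \frac{\zeta}{1-\bar z\zeta}\cdot\frac{1-\overline{\Theta(z)}\Theta(\zeta)}{1-\bar z\zeta}\Big\rangle ,
$$

where $\zeta$ is the variable on $\mathbb T$. The last factor has squared norm $\alpha(z)/\delta(z)$. By the Cauchy–Schwarz inequality, $Q$ is at most the Poisson integral of $|g|^2$. So the mean of $Q$ over each circle centered at $0$ is at most $\|g\|^2\lesssim nM'$.

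The mass of $Q\,dm$ on a Carleson box of side $l$ is thus at most a constant times

$$
M'\int_0^l\min(l/t,\,n)\,dt\lesssim l\,M'\log n .
$$

Carleson's embedding theorem [8] states that a measure with mass at most $Jl$ on every box of side $l$ integrates $|\varphi|^2$ to $O(J\|\varphi\|^2)$. Hence (11) is $O(M'\|\varphi\|^2\log n)$, and $\|\varphi\|^2\lesssim M\log^3n$. Lemmas 1 and 4 complete the proof. ∎

## IV. EXTREMAL EXAMPLE

The example has an impulse response made of narrow pulses, the first at time $1$ and the others as slowly decaying echoes. For an integer $r\ge5$, let $N=r^2$ and $\omega_k=2r+k/r$, and define

$$
G_r(s)=\frac1{2\pi r}\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)\frac{(s+1/N)\cos\omega_k+\omega_k\sin\omega_k}{(s+1/N)^2+\omega_k^2}.
$$

The poles $-1/N\pm i\omega_k$ are distinct and have nonzero residues. A minimal realization therefore has $n=4r^2-2$ and $\tau=n/N<4$.

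**Theorem 3.** For all sufficiently large $r$, every minimal realization of $G_r$ satisfies

$$
f_*\asymp1,\qquad\gamma_*^2\asymp\sqrt n,\qquad\|G_r\|^2\asymp n .
$$

Consequently, the supremum of $\gamma_*^2/f_*$ over minimal realizations of order at most $n$ is $\asymp\sqrt n$.

*Proof.* Let $\mathcal F_N(t)=\sin^2(Nt/2)/(N\sin^2(t/2))$ be the Fejér kernel. The impulse response of $G_r$ is

$$
e^{-t/N}\,\Pi(t)\cos\big(2r(t-1)\big),\qquad\Pi(t)=\frac1{2\pi r}\mathcal F_N\Big(\frac{t-1}r\Big).
$$

The function $\Pi$ is nonnegative, has period $2\pi r$, and has integral one over each period. Since $\mathcal F_N(t)\le\pi^2/(Nt^2)$ for $|t|\le\pi$, we have $\Pi\le2\pi/r$ on $[0,1/2]$.

To bound $f_*$, split the Laplace integral at $t=1/2$. Apply the Cauchy–Schwarz inequality to the first part and sum over periods in the second:

$$
\begin{aligned}
\sqrt{2\sigma}\,|G_r(\sigma+i\omega)|&\le\frac{\sqrt2\,\pi}r+\sqrt{2\sigma}\,e^{-\sigma/2}\Big(1+\frac1{2\pi r(\sigma+r^{-2})}\Big)\\
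&\le\frac{\sqrt2\,\pi}r+\sqrt{\frac2e}+\frac1{2\sqrt2\,\pi}<2 .
\end{aligned}
$$

Thus $M\le4$, and $f_*\le52$ by Lemma 1.

To bound $\gamma_*^2$, substitute $t=1+u/r$ in the Laplace integral:

$$
e^{irx}G_r(1+irx)=\int_{-r}^\infty e^{-(1+1/N)(1+u/r)}\,e^{-ixu}\cos(2u)\,\frac{\mathcal F_N(u/N)}{2\pi N}\,du .
$$

The range $u>\pi N$ contributes at most $e^{-\pi r}/(1-e^{-2\pi r})$. On the remaining range, $\mathcal F_N(u/N)/N$ is bounded by $\min(1,\pi^2/u^2)$ and tends to $4\sin^2(u/2)/u^2$. Dominated convergence gives

$$
\lim_{r\to\infty}|G_r(1+irx)|=\frac{\Lambda(x-2)+\Lambda(x+2)}{2e},\qquad\Lambda(x)=\max(1-|x|,0).
$$

Apply Proposition 1 with $\sigma=1$ and $\rho=r$. By Fatou's lemma,

$$
\liminf_{r\to\infty}\frac{\gamma_*^2}r\ge\frac1{40\pi e^2}\int_1^3W_1(x)\Lambda(x-2)^2dx>0 .
$$

So $\gamma_*^2\gtrsim\sqrt n$ while $f_*\lesssim1$. Theorem 1 supplies the remaining inequalities. The last claim follows because consecutive orders $4r^2-2$ have bounded ratio, and $\gamma_*^2/f_*\ge1$ at every order. ∎

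The following table compares the quantities for the single transfer function $G_r$.

| Quantity | Size |
|---|---|
| True optimum $f_*$ | $\asymp1$ |
| SDR value, realization of Algorithm 1 | $O(\log^3n)$ |
| SDR value, minimal realization | $\asymp\sqrt n$ |
| Total energy | $\asymp n$ |

**Remark 3.** These ratios concern captured energy, which is the objective of the SDR. They do not assert a large ratio between the true residual $\|G\|^2-f_*$ and its lower bound $\|G\|^2-\gamma_*^2$. The constants have not been optimized, and the proof does not identify the smallest order at which the SDR is inexact.

## V. CONCLUSIONS

On minimal realizations, the second order SDR overestimates the best captured energy by a factor of order $\sqrt n$ in the worst case, and the inequality $\theta_{\rm SDR}\lesssim\sqrt\theta$ is sharp up to its constant. The polynomial gap comes from the choice of realization: fewer than $n$ additional uncontrollable modes reduce it to $O(\log^3n)$. We do not know whether the logarithms can be removed.

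## APPENDIX: PROOFS OF LEMMAS 2, 3 AND 5

*Proof of Lemma 2.* Let $U$ be the harmonic extension of $(b\cdot\bar\varphi)|_{\mathbb T}$ minus the function $b\cdot\bar\varphi$. Then $U$ is smooth on $\overline{\mathbb D}$, vanishes on $\mathbb T$, and satisfies

$$
\psi'=\partial U+b'\cdot\bar\varphi,\qquad\partial\bar\partial U=-b'\cdot\overline{\varphi'} .
$$

Also $\partial\bar\partial\beta=-|b'|^2$. We bound the two terms of $\psi'$ separately.

Let $\chi(\beta)=\beta+\eta(2-e^{-\beta/\eta})$, so that $\chi>0$, $\chi'\ge1$ and $\chi''<0$. Put $V=|U|^2/\chi$ and $t=U/\chi$. Direct differentiation gives

$$
\begin{aligned}
\partial\bar\partial V={}&\frac{|\partial U-t\chi'\partial\beta|^2+|\bar\partial U-t\chi'\bar\partial\beta|^2}{\chi}-2\operatorname{Re}\big(\bar t\,b'\cdot\overline{\varphi'}\big)\\
&+|t|^2\big(\chi'|b'|^2+|\chi''||\partial\beta|^2\big).
\end{aligned}
$$

Use $2|t||b'||\varphi'|\le|t|^2|b'|^2+|\varphi'|^2$ and then the Cauchy–Schwarz inequality:

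$$
\partial\bar\partial V+|\varphi'|^2\ge\frac{|\partial U-t\chi'\partial\beta|^2}\chi+|\chi''|\,|t\partial\beta|^2\ge\frac{|\partial U|^2}{\chi+\chi'^2/|\chi''|}.
$$

The last denominator equals $\eta(4+\beta/\eta+e^{\beta/\eta})$, which is at most $8\eta$ where $\beta\le\eta$. Green's formula gives $\int\partial\bar\partial V\,d\mu=-V(0)\le0$. Hence

$$
\int_{\{\beta\le\eta\}}|\partial U|^2d\mu\le8\eta\|\varphi\|^2 . \tag{A.1}
$$

For the other term we use Uchiyama's device (see [9]). Let $u=e^{-\beta/\eta}$. Then $\partial\bar\partial u\ge u|b'|^2/\eta$, so

$$
\partial\bar\partial\big(e^u|\varphi|^2\big)=e^u\big(|\varphi'+\varphi\,\partial u|^2+|\varphi|^2\partial\bar\partial u\big)\ge\frac u\eta|b'|^2|\varphi|^2 .
$$

By Green's formula, the $\mu$-integral of the left side is at most $e\|\varphi\|^2$. Since $u\ge1/e$ where $\beta\le\eta$,

$$
\int_{\{\beta\le\eta\}}|b'|^2|\varphi|^2d\mu\le e^2\eta\|\varphi\|^2 . \tag{A.2}
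$$

The lemma follows from (A.1), (A.2) and $2(8+e^2)<32$. ∎

*Proof of Lemma 3.* Write $D(u,v)=\int\nabla u\cdot\nabla v\,dm$. The functions $u_1=\alpha/\varepsilon$ and $u_2=\beta/\eta$ are smooth, superharmonic and zero on $\mathbb T$. Let $u=\min(u_1,u_2)$. Then

$$
D(u_1,u)=\int u\,(-\Delta u_1)\,dm\le\int u_2\,(-\Delta u_1)\,dm=D(u_1,u_2),
$$

and likewise $D(u_2,u)\le D(u_1,u_2)$. The functions $u_1-u$ and $u_2-u$ are the positive and negative parts of $u_1-u_2$, so $D(u_1-u,u_2-u)=0$. Expanding this identity gives

$$
D(u,u)\le D(u_1,u_2)=\frac4{\varepsilon\eta}\int\alpha|b'|^2dm .
$$

Hardy's inequality states that $\int u^2d\nu\le D(u,u)$ for Lipschitz $u$ vanishing on $\mathbb T$. It follows from $-\Delta\sqrt\delta\ge\delta^{-2}\sqrt\delta$. Since $u>1$ on the set in question, the lemma is proved. ∎

*Proof of Lemma 5.* The maps $s\mapsto\sigma_0s+i\omega_0$, with $\sigma_0>0$, preserve the construction of the $\zeta_j$. After $G$ is rescaled by $\sqrt{\sigma_0}$, they also preserve $\|G\|$ and $M$. Allowing complex coefficients, it therefore suffices to prove the bound at $s=1$, that is, at $z=0$.

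For a zero $\lambda$ of $\tilde\Theta$ in the right half-plane, put

$$
z(\lambda)=\frac{1-\lambda}{1+\lambda},\qquad w(\lambda)=1-|z(\lambda)|^2=\frac{4\operatorname{Re}\lambda}{|1+\lambda|^2}.
$$

Let $a$ be the sum of these weights, with multiplicity. Then $\tilde\alpha(0)\ge1-e^{-a}$. If $a>1/20$, the claim follows from $|g(0)|^2\le M$. So assume $a\le1/20$. We must show that $|g(0)|^2\lesssim aM\log^2n$.

*Step 1: the zeros of $\Theta$ form at most two clusters.* Call a zero $\lambda$ of $\tilde\Theta$ *near* if $|\lambda|\le1/(2a)$. A zero that is not near satisfies $|z(\lambda)+1|\le4a$.

A near zero has $|1+\lambda|\le1/a$, and hence $\operatorname{Re}\lambda\le|1+\lambda|/4$. If $|i\omega-\lambda|\le\sqrt2\operatorname{Re}\lambda$, it follows that $|1+i\omega|\ge|1+\lambda|/2$, and so

$$
|z(i\omega)-z(\lambda)|=\frac{2|i\omega-\lambda|}{|1+i\omega||1+\lambda|}\le\sqrt2\,w(\lambda). \tag{A.3}
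$$

Since $|\zeta_j|^2=(\omega_j^2+\omega_{j+1}^2)/2$, the point $\zeta_j$ is near whenever $[\omega_j,\omega_{j+1}]$ lies between the frequencies of two near zeros of $\Theta$. In that case (A.3) gives $|z(i\omega_{j+1})-z(i\omega_j)|\le2\sqrt2\,w(\zeta_j)$.

Sum these bounds over consecutive intervals, and use (A.3) once more with $\omega=\operatorname{Im}\lambda$. This shows that the images of all near zeros of $\Theta$ lie within $2\sqrt2\,a$ of one point of $\mathbb T$. So every zero $z_j$ of $\Theta$ in $\mathbb D$ lies within $4a$ of one of two points $t_1,t_2\in\mathbb T$.

*Step 2: a filter that removes both clusters.* Let $T$ be the compression to $\mathcal K_\Theta$ of multiplication by $z$, and let $k_0$ be the projection of $1$ onto $\mathcal K_\Theta$. We use the following standard facts [9]:

- $T$ is a contraction with eigenvalues $z_j$.
- $I-TT^*=k_0\otimes k_0$, and $\|k_0\|^2=1-\prod_j|z_j|^2\le a$.
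- The projection of a regular function $q$ onto $\mathcal K_\Theta$ is $q(T)k_0$.

Put $a_1=\sum_j(1-|z_j|^2)\le a$. In a Schur basis, the strictly triangular part of $T$ has squared Frobenius norm

$$
a_1-1+\prod_j|z_j|^2\le a_1-1+e^{-a_1}\le a^2 .
$$

By Step 1, there is therefore a unitary $Z$ with spectrum in $\{t_1,t_2\}$ and $\|T-Z\|\le5a$.

Set $\kappa=20a\le1$ and

$$
u_j(z)=1-\frac{\kappa}{1+\kappa-\bar t_jz},\qquad j=1,2 .
$$

Then $|u_j|\le1$ on $\mathbb D$ and $u_1(Z)u_2(Z)=0$. Von Neumann's inequality gives $\|u_j(T)\|,\|u_j(Z)\|\le1$. The resolvent identity gives $\|u_j(T)-u_j(Z)\|\le5a/\kappa=1/4$. Hence $\|u_1(T)u_2(T)\|\le1/2$.

Let $L=\lceil\log_2n\rceil$ and $q=(u_1u_2)^L$. Since $\|g\|^2\lesssim nM$,

$$
|\langle g,q\rangle|=|\langle g,q(T)k_0\rangle|\le2^{-L}\sqrt a\,\|g\|\lesssim\sqrt{aM}. \tag{A.4}
$$

*Step 3: the remainder.* The bounds $|u_j|\le1$ imply

$$
|1-q|+|q'|\lesssim L\kappa\sum_{j=1}^2|1+\kappa-\bar t_jz|^{-2}.
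$$

Integration in polar coordinates gives

$$
\int\frac{\delta^{-1/2}\,dm}{|1+\kappa-z|^2}=\int_0^1\frac{(1-x)^{-1/2}\,dx}{(1+\kappa)^2-x}\le\frac\pi{\sqrt{2\kappa}} .
$$

Comparing Taylor coefficients shows that $\langle g,1-q\rangle=\int g\,\overline{(z(1-q))'}\,dm$. Since $|g|\le\sqrt{M/\delta}$, we obtain $|\langle g,1-q\rangle|\lesssim L\sqrt{aM}$. Together with (A.4) and $g(0)=\langle g,q\rangle+\langle g,1-q\rangle$, this proves the lemma. ∎

## REFERENCES

[1] W. Zhu and I. Jaimoukha, "First and second order optimal $\mathcal H_2$ model reduction for linear continuous-time systems," arXiv:2508.17503, 2025.

[2] S. Gugercin, A. C. Antoulas, and C. Beattie, "$\mathcal H_2$ model reduction for large-scale linear dynamical systems," *SIAM J. Matrix Anal. Appl.*, vol. 30, pp. 609–638, 2008.

[3] S. Lagauw, L. Kayser, and B. De Moor, "Porteous meets Walsh: Counting critical points for $\mathcal H_2$-norm model order reduction using algebraic geometry behind multiparameter eigenvalue problems," arXiv:2611.00258, 2026.

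[4] D. Jibetean and B. Hanzon, "Linear matrix inequalities for global optimization of rational functions and $H_2$ optimal model reduction," in *Proc. MTNS*, 2002.

[5] I. Necoara and T. C. Ionescu, "Optimal $H_2$ moment matching-based model reduction for linear systems by (non)convex optimization," arXiv:1811.07409, 2018.

[6] W. S. Cohn, "Carleson measures and operators on star-invariant subspaces," *J. Operator Theory*, vol. 15, pp. 181–202, 1986.

[7] A. A. Pekarskii, "Inequalities of Bernstein type for derivatives of rational functions, and inverse theorems of rational approximation," *Math. USSR-Sb.*, vol. 52, pp. 557–574, 1985.

[8] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.

[9] N. K. Nikol'skii, *Treatise on the Shift Operator*. Springer, 1986.
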